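# The Best Constant in Approximation by Translates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Girosi and Anzellotti showed that a convolution $G*\lambda$, with $\|G\|_{L_2}=1$ and $\lambda$ of total variation one, can be approximated by $n$ translates of $G$ with squared error at most $1/n$, for every $G$ and every dimension $d$. We ask whether a good choice of $G$, of the centers and of the coefficients can lower the constant 1. For radial functions in high dimension it cannot: the best constant is at least $1-C\min(n,d)^{-c}$ *for every radial $G\in L_2(R^d)$*, with no restriction on centers or coefficients. For the Gaussian and the Bessel-Macdonald kernels and large $n$ the gap is exponentially small in $d$, but not zero. For these kernels we also determine the error of best approximation of each function of small bandwidth, up to an exponentially small fraction of its norm. Radial symmetry cannot be dropped: in every dimension there are smooth positive definite kernels whose constant is asymptotically at most $\frac12+\varepsilon$.

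## 1 Introduction

Let $G$ be a real function with $\|G\|_2=1$ in $L_2(R^d)$, and put $G_t(x)=G(x-t)$. Let $G_n$ be the set of real linear combinations of $n$ translates of $G$, with $G_0=\{0\}$, and let $\delta(f,G_n)$ be the $L_2$ distance of $f$ from $G_n$. Writing $\|\lambda\|$ for the total variation of a signed measure, we define

$$E_n(G)=\sup_{\|\lambda\|\le1}\ n\,\delta(G*\lambda,G_n)^2 .$$

Girosi and Anzellotti (1995) deduced from the lemma of Maurey, Jones and Barron (Pisier, 1981; Jones, 1992; Barron, 1993) that $E_n(G)\le 1$. Thus $E_n(G)$ is the best constant in their theorem.

The bound can be obtained by sampling. If $\|\lambda\|=1$, then $f=G*\lambda$ is the mean of a random element $\pm G_t$, and the average $f_n$ of $n$ independent copies satisfies

$$\mathbb E\|f-\alpha f_n\|_2^2=(1-\alpha)^2\|f\|_2^2+\alpha^2\,\frac{1-\|f\|_2^2}{n}. \tag{1}$$

The choice $\alpha=1$ gives $E_n\le1$, and $\alpha=\sqrt n/(1+\sqrt n)$ gives $E_n\le(1+n^{-1/2})^{-2}$.

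This argument uses nothing about $G$ except its norm. It places the centers at random and gives all the coefficients the same size, whereas $G_n$ allows optimized centers and large coefficients that cancel. It is natural to ask how much is lost. For an infinite orthonormal system the corresponding constant is $\frac14$, so that best approximation saves three quarters of the terms (Kůrková, Savický and Hlaváčková, 1998; Kůrková and Sanguineti, 2001). Our main result is that no radial kernel saves a fixed fraction of the terms in high dimension:

$$1-C\min(n,d)^{-c}\ \le\ E_n(G)\ \le\ (1+n^{-1/2})^{-2}\qquad\text{for every radial }G. \tag{2}$$

Here $c$ and $C$ are positive absolute constants. No smoothness, decay or positivity of $G$ is assumed.

Much of the later work on the lemma concerns compact dictionaries, for which the order $n^{-1/2}$ itself improves (Makovoz, 1996; Mhaskar, 2020; Siegel and Xu, 2024). The set of all translates is not compact. The results closest to ours come from two other subjects.

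The first is numerical integration. The quantity $\|G*(\lambda-\mu)\|_2$ is the worst case error of the quadrature rule $\mu$ for the measure $\lambda$, in the space with reproducing kernel $\langle G_t,G_{t'}\rangle$. Hinrichs, Krieg, Novak and Vybíral (2022) and Krieg and Vybíral (2023) bound such errors from below for periodic kernels and arbitrary weights. They minorize the spectrum by a truncated convolution square and apply an inequality of Vybíral (2020). We borrow this idea. Their estimates for the squared error have the form of a tail of the spectrum divided by about $2n$ or $8n$, and are aimed at the order of the error.

The second is energy minimization. Cohn and de Courcy-Ireland (2018) proved that random lattices asymptotically minimize the energy of sufficiently wide Gaussians as $d\to\infty$. This is an analogue of (2) for the Gaussian and equal coefficients. Their linear programming argument compares potentials pointwise, and so requires coefficients of one sign.

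Section 2 contains the basic inequality and section 3 the lower bounds. Section 4 treats the two kernels considered by Girosi and Anzellotti, and section 5 shows that (2) fails without radial symmetry. Two facts about exponential sums are proved in the appendices.

We use the transform $\hat f(\xi)=\int f(x)e^{-2\pi i x\cdot\xi}dx$ and the probability density $\nu=|\hat G|^2$, so that $\|G*\mu\|_2^2=\int|\hat\mu|^2\nu$. On a Euclidean space of any dimension $k$ we write $\gamma_s(\xi)=s^{-k}e^{-\pi|\xi|^2/s^2}$. Finally,

$$\eta_k=\Big(\frac{e\ln2}{2}\Big)^{k/2},\qquad \varepsilon_k=\eta_k^{1/7}.$$

Both tend to zero exponentially, since $\frac12e\ln 2<0.95$.

## 2 A Converse to the Sampling Bound

Sampling passes from a bound on the total variation to a short sum. The first lemma goes in the other direction. It is a trace norm version of the inequality of Vybíral (2020); see also Khare (2021).

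**Lemma 2.1** *Let $u\in L_2(R^d)$ be real and even, and let $\mu=\sum_{j=1}^nc_j\delta_{t_j}$ with complex $c_j$. Then*

$$\|u^2*\mu\|_1^2\le n\int|\hat\mu|^2\,(\hat u^2*\hat u^2).$$

**Proof:** The operator $T=\sum_jc_j\langle\cdot,u_{t_j}\rangle u_{t_j}$ has rank at most $n$. Its trace norm is therefore at most $\sqrt n$ times its Hilbert-Schmidt norm. If $|b|\le1$ and $M_b$ is multiplication by $b$, then

$$\Big|\int b\,(u^2*\mu)\Big|^2=|\mathrm{tr}(M_bT)|^2\le n\sum_{i,j}c_i\bar c_j\langle u_{t_i},u_{t_j}\rangle^2 .$$

The function $t\mapsto\langle u,u_t\rangle^2$ is the Fourier transform of $\hat u^2*\hat u^2$. Taking the supremum over $b$ gives the result. $\square$

Let $u_0(x)=2^{k/4}e^{-\pi|x|^2}$ on $R^k$, and $w_0=u_0^2$. Then $\hat u_0=u_0$, $\hat w_0(\xi)=e^{-\pi|\xi|^2/2}$ and $\hat u_0^2*\hat u_0^2=\gamma_1$. In high dimension a very small change of $u_0$ removes the peak of $\gamma_1$ at the origin.

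**Lemma 2.2** *There is a real even $u\in L_2(R^k)$ such that $w=u^2$ and $h=\hat u^2*\hat u^2$ satisfy*

$$0\le h\le\min(\gamma_1,\eta_k),\qquad 0\le\hat w\le\hat w_0,\qquad 1-\eta_k\le\int w\le1,\qquad\|w-w_0\|_1\le2\sqrt{\eta_k}.$$

*Moreover $\int_{|x|>\sqrt k}w_0\le\eta_k$.*

**Proof:** Let $\hat u=\hat u_0$ where $4\pi|\xi|^2\ge k\ln2$, and $\hat u=0$ elsewhere. Under $\gamma_s$ the variable $2\pi|\xi|^2/s^2$ has the $\chi^2_k$ distribution. Chernoff's bound for its lower tail at $\theta k$ ($\theta<1$), or its upper tail ($\theta>1$), is $(\theta e^{1-\theta})^{k/2}$. This equals $\eta_k$ both for $\theta=\ln2$ and for $\theta=2\ln2$. Since $\hat u_0^2=\gamma_{1/\sqrt2}$ and $\hat u_0^4=\gamma_{1/2}$, we obtain

$$1-\|u\|_2^2=\|u-u_0\|_2^2\le\eta_k,\qquad\int\hat u^4\le\eta_k .$$

The Cauchy-Schwarz inequality now gives $\|w-w_0\|_1\le2\sqrt{\eta_k}$ and $h\le\eta_k$. The other bounds on $h$ and $\hat w=\hat u*\hat u$ follow from $0\le\hat u\le\hat u_0$. The last integral in the statement is $P(\chi_k^2>4\pi k)\le\eta_k$. $\square$

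We shall use the dilates $u_s(x)=s^{k/2}u(sx)$, to which correspond $w_s(x)=s^kw(sx)$ and $h_s(\xi)=s^{-k}h(\xi/s)$. For $s\ge1$ we have $h_s\le\min(\gamma_s,\eta_k)$.

## 3 Approximation by Translates of a Radial Function

We begin with mixtures of Gaussian spectra. The idea is to spend a small part of the spectrum, at low frequencies, on forcing the approximant to carry the full mass of $\lambda$. Lemma 2.1 then produces an error of almost $1/n$ on the rest of the spectrum.

**Lemma 3.1** *There is an absolute constant $C_0\ge3$ with the following property. Let $1\le k\le d$, let $N\ge C_0^k$, and let $\tau$ be a probability measure on $(0,\infty)$. Then the uniform probability measure $\lambda$ on a suitable ball of $R^k\times\{0\}\subset R^d$ satisfies*

$$n\iint|\hat\lambda-\hat\mu|^2\,\gamma_s\,d\xi\,d\tau(s)\ge1-7\varepsilon_k$$

*whenever $N\le n\le N/\varepsilon_k$ and $\mu$ has at most $n$ atoms.*

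**Proof:** Write $\varepsilon=\varepsilon_k$ and $\eta=\varepsilon^7$. We may assume $\varepsilon<1/7$. After a dilation we may also assume

$$\tau((0,1])\ge\varepsilon,\qquad\tau([1,\infty))\ge1-\varepsilon. \tag{3}$$

Let $B\subset R^k$ be the centered ball of volume $V=\varepsilon^4N$, let $R$ be its radius, and let $\lambda$ be uniform on $B$. A ball of radius $a\sqrt k$ has volume at most $(a\sqrt{2\pi e})^k$, and $\varepsilon^{1/k}$ is an absolute constant less than 1. For $C_0$ large enough we therefore have

$$(1+2\sqrt k/R)^k\le1/\varepsilon. \tag{4}$$

We split vectors as $\xi=(\xi',\xi'')\in R^k\times R^{d-k}$; the second variable is absent if $k=d$. Note that $\hat\lambda$ depends only on $\xi'$. Let $\mu=\sum c_j\delta_{t_j}$ and

$$D(s)^2=\int|\hat\lambda-\hat\mu|^2\gamma_s\,d\xi .$$

There is nothing to prove if $n\int D^2d\tau>1$. Otherwise (3) provides an $r\le1$ with $D(r)^2\le1/(\varepsilon n)$. Fix $s>1$.

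*A test function.* Let $B'\subset R^k$ be the centered ball of radius $R+2\sqrt k/r$. Define even functions on $R^k$ by

$$b=1_{B'}*\big(r^kw_0(r\,\cdot)\big),\qquad\phi=b*w_s .$$

Then $0\le b\le1$. On $B$, lemma 2.2 gives $\phi\ge(1-\eta)(1-\eta-2\sqrt\eta)\ge1-\varepsilon$. It also gives $|\hat\phi|^2\le r^k\gamma_r|\hat1_{B'}|^2$. By Plancherel's theorem and (4),

$$\int_{R^k}|\hat\phi|^2/\gamma_r\le r^k|B'|\le V/\varepsilon\le\varepsilon^3n. \tag{5}$$

For $\zeta\in R^{d-k}$ put

$$A(\zeta)=\sum_jc_j\phi(t_j')e^{-2\pi i\zeta\cdot t_j''}=\int\hat\mu(\xi',\zeta)\hat\phi(\xi')\,d\xi' ,$$

and let $\|A\|$ be the norm of $A$ in $L_2(\gamma_r(\zeta)d\zeta)$.

*Lower bound for $A$.* The number $a=\int\phi\,d\lambda=\int\hat\lambda\hat\phi\,d\xi'$ is at least $1-\varepsilon$. By (5) and the Cauchy-Schwarz inequality, $\|A-a\|^2\le\varepsilon^3nD(r)^2\le\varepsilon^2$. Hence $\|A\|\ge1-2\varepsilon$.

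*Upper bound for $A$.* Let $\sigma=\sqrt{s^2-r^2}$, and let $v$ be the Gaussian on $R^{d-k}$ with $\hat v^2=\gamma_{\sigma/\sqrt2}$. Put $U(x)=u_s(x')v(x'')$ and $\mu_\zeta=\sum c_je^{-2\pi i\zeta\cdot t_j''}\delta_{t_j}$. Since $\int v^2=1$, we have $A(\zeta)=\int b(x')(U^2*\mu_\zeta)(x)\,dx$. Lemma 2.1 gives

$$|A(\zeta)|^2\le n\int|\hat\mu(\xi',\zeta+\xi'')|^2h_s(\xi')\gamma_\sigma(\xi'')\,d\xi .$$

We average in $\zeta$, using $\gamma_r*\gamma_\sigma=\gamma_s$, and write $\hat\mu=(\hat\mu-\hat\lambda)+\hat\lambda$. For the first term we use $h_s\le\gamma_s$. For the second we use $h_s\le\eta$ and $\int|\hat\lambda|^2d\xi'=1/V$. This yields

$$\|A\|\le\sqrt n\,D(s)+\sqrt{n\eta/V}\le\sqrt n\,D(s)+\varepsilon .$$

Thus $\sqrt nD(s)\ge1-3\varepsilon$ for $s>1$, and for $s=1$ by continuity. By (3), $n\int D^2d\tau\ge(1-\varepsilon)(1-3\varepsilon)^2\ge1-7\varepsilon$. $\square$

A general radial spectrum is a mixture of spheres. A small number of centers spans a subspace of low dimension, on which the projection of a sphere is nearly Gaussian. This gives the lower bound for small $n$, and distant copies of the same function extend it to large $n$.

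**Theorem 3.1** *There are absolute constants $c,C>0$ such that, for all $n,d\ge1$ and every radial $G\in L_2(R^d)$ with $\|G\|_2=1$,*

$$E_n(G)\ge1-C\min(n,d)^{-c}.$$

**Proof:** Restricting $\hat G$ to a large ball and normalizing gives a radial $G'$ with $\|G*\mu\|_2\ge(1-o(1))\|G'*\mu\|_2$, uniformly in $\mu$, as the radius grows. We may therefore assume that $\hat G$ has compact support. We may also assume that $q=\min(n,d)$ exceeds a large absolute constant.

Write $\nu=\int\sigma_s\,d\tau(s)$, where $\sigma_s$ is the uniform probability measure on the sphere of radius $s\sqrt{d/2\pi}$. Put

$$N=\lceil q^{1/3}\rceil,\qquad k=\lfloor\ln N/\ln C_0\rfloor .$$

Then $1\le k\le N$ and $\varepsilon_k\le Cq^{-c}\le\frac14$. Take $\lambda$ from lemma 3.1 and set $f=G*\lambda$.

Suppose that $\mu$ has at most $j$ atoms, where $N\le j\le4N$. These atoms and $R^k$ lie in a subspace of dimension $\ell=5N$, and $\hat\lambda,\hat\mu$ depend only on the projection onto this subspace. We apply lemma B.1 with $F=\hat\lambda$ and $P=\hat\mu$, and integrate with respect to $\tau$:

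$$\frac{1-7\varepsilon_k}{j}\le(1+Cq^{-1/3})\,\|f-G*\mu\|_2^2+6e^{-5N}.$$

After adjusting the constants, $\delta(f,G_j)^2\ge\theta/j$ for $N\le j\le4N$, with $\theta=1-Cq^{-c}>0$. It follows that

$$\delta(f,G_j)^2\ge\theta\Big(\frac1N-\frac j{4N^2}\Big)\qquad\text{for all }j\ge0. \tag{6}$$

Indeed, the expression in parentheses is the tangent to $1/j$ at $j=2N$. For $j<N$ we use monotonicity in $j$, and for $j>4N$ the right side is negative.

Let $M=\lceil n/2N\rceil$. An average of $M$ translates of $f$ is the convolution of $G$ with a probability measure. Moving these translates apart, lemma A.1 and (6) give

$$\frac{E_n(G)}n\ge\frac\theta{M^2}\Big(\frac MN-\frac n{4N^2}\Big)\ge\frac\theta{2NM}\ge\frac\theta{n+2N}.$$

Since $2N/n\le4q^{-2/3}$, the theorem follows. $\square$

**Remark:** Girosi and Anzellotti also prove their bound in the Sobolev space $H^{s,2}$. With the norm $\|(1+|\xi|^2)^{s/2}\hat f\|_2$, this amounts to changing $G$ by a radial multiplier. Theorem 3.1 therefore holds in that space too, with the same constants.

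We say that $G$ is *of Gaussian type* if $\nu=\int\gamma_s\,d\tau(s)$ for a probability measure $\tau$. Lemma 3.1 with $k=d$, together with (1), gives a sharper statement for such kernels.

**Corollary 3.1** *Let $G$ be of Gaussian type and $N\ge C_0^d$. If $f$ is the average of the translates of $G$ over a suitable ball, then*

$$\frac{1-7\varepsilon_d}n\le\delta(f,G_n)^2\le\frac1n\qquad\text{for }N\le n\le N/\varepsilon_d .$$

*In particular $E_n(G)\ge1-7\varepsilon_d$ for all $n\ge C_0^d$.*

The optimality of sampling is not confined to these functions. For any real $f\in L_2$ define

$$J_n(f)=\inf_\lambda\Big(\|f-G*\lambda\|_2^2+\frac{\|\lambda\|^2}n\Big)^{1/2}.$$

Sampling from $\lambda$ gives a random element of $G_n$ with mean $G*\lambda$ and variance at most $\|\lambda\|^2/n$. This proves the standard bound $\delta(f,G_n)\le J_n(f)$. Unlike $\delta(f,G_n)$, the quantity $J_n(f)$ is the value of a convex problem.

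**Theorem 3.2** *For each $G$ of Gaussian type there is an $r>0$ such that, for every real $f\in L_2$ with $\hat f$ supported in $\{|\xi|\le r\}$ and every $n\ge1$,*

$$0\le J_n(f)-\delta(f,G_n)\le7\varepsilon_d\|f\|_2 .$$

**Proof:** Suppose that a real function $W\in L_1$, a function $H\ge0$ and a constant $a>0$ satisfy

$$|\hat W|^2+H\le a^2,\qquad\|W*\mu\|_1^2\le n\int|\hat\mu|^2H\nu \tag{7}$$

for all $\mu$ with at most $n$ atoms. For such a real $\mu$ put $e=f-G*\mu$. The choice $\lambda=W*\mu$ shows that $J_n(f)$ is at most the norm in $L_2\oplus L_2$ of

$$\big(\hat f-\hat W\hat G\hat\mu,\ \sqrt H\hat G\hat\mu\big)=\big(\hat W\hat e,\ -\sqrt H\hat e\big)+\big((1-\hat W)\hat f,\ \sqrt H\hat f\big).$$

Therefore

$$J_n(f)\le a\,\delta(f,G_n)+\Big(\int\big(|1-\hat W|^2+H\big)|\hat f|^2\Big)^{1/2}. \tag{8}$$

We now construct $W$ and $H$. Since $J_n(f)\le\|f\|_2$, we may assume $\varepsilon=\varepsilon_d<1/7$. After a dilation (3) holds. With $k=d$ put

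$$\bar w=\int_{s\ge1}w_s\,d\tau(s),\qquad H=\frac1\nu\int_{s\ge1}h_s\,d\tau(s)\le\min(1,\eta_d/\nu).$$

By Fatou's lemma and (3), $\nu\ge\varepsilon/2$ on some ball about the origin. On this ball $H\le\varepsilon^2$. Choose a probability density $\psi$ whose Fourier transform is supported in the ball, and set $W=\psi*\bar w$. The first condition in (7) holds with $a^2=1+\varepsilon^2$. The second follows from lemma 2.1 and the Cauchy-Schwarz inequality in $s$.

We have $1-2\varepsilon\le\hat W(0)\le1$, so $|1-\hat W|\le3\varepsilon$ on a smaller ball, of radius $r$. Then (8) and $\delta(f,G_n)\le\|f\|_2$ give $J_n(f)-\delta(f,G_n)\le(\varepsilon^2/2+\sqrt{10}\,\varepsilon)\|f\|_2$. $\square$

## 4 Examples

For the usual kernels the constant stays away from 1 when the dimension is fixed. Let $K(t)=\langle G,G_t\rangle$.

**Lemma 4.1** *Suppose that for some $a>0$ we have $K\ge\beta>0$ on $[-a,a]^d$ and*

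$$S=\sum_{z\in Z^d}\ \max_{az+[-a,a]^d}|K|<\infty .$$

*Then $E_n(G)\le1-\min\{\beta,(1+2S)^{-1}\}$ for all $n$.*

**Proof:** Let $\|\lambda\|=1$, and partition $R^d$ into cubes of side $a$. In each cube, split off from the positive and from the negative part of $\lambda$ as many proportional pieces of mass $1/n$ as possible. Let $p$ be the total number of pieces. The remainder $\lambda_0$ has total variation $(n-p)/n$, of which at most $2/n$ lies in any cube. Hence

$$\|G*\lambda_0\|_2^2\le2S(n-p)/n^2 .$$

Replace each piece by one sample $\pm G_t/n$. This is unbiased, with variance at most $(1-\beta)/n^2$. Replace $G*\lambda_0$ by $\alpha$ times a sum of $n-p$ samples $\pm G_t/n$, where $\alpha=2S/(1+2S)$. Take all the samples independent. Since $2S(1-\alpha)^2+\alpha^2=\alpha$, the expected squared error is at most $[p(1-\beta)+(n-p)\alpha]/n^2$. $\square$

### 4.1 The Gaussian

The numbers $E_n$ do not depend on the width, so we take $G(x)=2^{d/2}e^{-2\pi|x|^2}$. Then $\nu=\gamma_1$ and $K(t)=e^{-\pi|t|^2}$. Lemma 4.1 applies with $a=1$, $\beta=e^{-\pi d}$ and $S\le(3.1)^d$. Together with corollary 3.1 it gives

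$$e^{-\pi d}\le1-E_n(G)\le7\varepsilon_d\qquad\text{for }n\ge C_0^d .$$

The gap is thus bounded on both sides by exponentials in $d$.

The bandwidth in theorem 3.2 can be made explicit here. Take $W=w$ and $H=h/\nu$ from lemma 2.2. Since $\hat w^2\le\nu\le1$,

$$\hat w^2+H\le\nu+\min(1,\eta_d/\nu)\le1+\eta_d ,$$

so (7) holds with $a^2=1+\eta_d$. For $|\xi|\le r\le1$ we have $H\le e^\pi\eta_d$ and $|1-\hat w|\le\pi r^2/2+2\sqrt{\eta_d}$. If $\hat f$ is supported in this ball, (8) gives for all $n$

$$0\le J_n(f)-\delta(f,G_n)\le\big(2r^2+8\sqrt{\eta_d}\big)\|f\|_2 .$$

In particular, the bandwidth allowed for a given precision does not shrink as $d$ grows. This is a converse, for small bandwidth, to the estimate of Girosi and Anzellotti for band limited functions.

### 4.2 Bessel-Macdonald Kernels

Let $\hat G$ be a multiple of $(1+4\pi^2|\xi|^2)^{-m/2}$, with $m>d/2$. The identity

$$(1+4\pi^2|\xi|^2)^{-m}=\frac1{\Gamma(m)}\int_0^\infty e^{-4\pi^2y|\xi|^2}e^{-y}y^{m-1}dy$$

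shows that $G$ is of Gaussian type. Theorem 3.2 applies, and $E_n(G)\ge1-7\varepsilon_d$ for $n\ge C_0^d$, *uniformly in the smoothness $m$*. The function $K$ is a multiple of the kernel of order $2m$, which is continuous and decays exponentially (Stein, 1970). Hence $\sup_nE_n(G)<1$ by lemma 4.1.

## 5 Kernels That Are Not Radial

One might suspect that theorem 3.1 holds for every kernel in high dimension. The following construction shows that it does not.

**Theorem 5.1** *For every $d\ge1$ and $\varepsilon>0$ there is a real even Schwartz function $G$ on $R^d$, with $\|G\|_2=1$ and with $\hat G$ nonnegative and compactly supported, such that*

$$\limsup_{n\to\infty}E_n(G)\le\tfrac12+\varepsilon .$$

The kernel is a sum of wave packets at very different scales. Two nearby translates can then produce, at one point, an independent amplitude for each scale. With such amplitudes the constant $\frac14$ is nearly reached, and the use of pairs doubles it.

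**Proof:** Fix a real even Schwartz function $g$ with $\|g\|_2=1$ and with $\hat g\ge0$ supported in the unit ball, and put $\kappa(t)=\langle g,g(\cdot-t)\rangle$. Fix a Schwartz function $\psi$ with $\hat\psi=1$ on the unit ball and $\hat\psi=0$ outside the ball of radius 2. In this proof $C$ may depend on $d$ and $\psi$. For large integers $L$ and $b$, and $1\le l\le L$, set

$$s_l=b^{2l-1},\quad\omega_l=b^{2L+l},\quad g_l(x)=s_l^{d/2}g(s_lx),\quad\psi_l(x)=s_l^d\psi(s_lx),$$

$$G(x)=\sqrt{2/L}\ \sum_{l=1}^Lg_l(x)\cos(2\pi\omega_lx_1).$$

The balls with centers $\pm\omega_le_1$ and radii $2s_l$ are disjoint, so $\|G\|_2=1$. For an $L$-tuple $r=(r_l)$ of complex measures define

$$|||r|||^2=\frac1L\sum_l\|g_l*r_l\|_2^2,\qquad[r]=\sum_l\|\psi_l*r_l\|_1 .$$

We identify a real measure $\mu$ with the tuple $\mu_l=e^{-2\pi i\omega_lx_1}\mu$. Then $|||\mu|||=\|G*\mu\|_2$. We shall use the estimate

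$$\|\psi_l*(\delta_t-\delta_{t'})\|_1\le Cs_l|t-t'| \tag{9}$$

and two observations.

(i) *For every tuple $r$ and every $q\ge1$ there is a real $\mu$ with at most $q$ atoms such that $|||r-\mu|||\le2[r]/\sqrt q$.* Indeed, let $\sigma$ be the real measure with density $\sum_l2\,\mathrm{Re}\big(e^{2\pi i\omega_lx_1}(\psi_l*r_l)\big)$. Then $\|\sigma\|\le2[r]$, and $|||r-\sigma|||=0$ because the balls above are disjoint. It remains to sample from $\sigma$.

(ii) *For $t\in R^d$ and $z\in\mathbb C^L$ there is a real $\mu$ with at most two atoms such that $[z\delta_t-\mu]\le C|z|_\infty L/b$.* We can write $z=\frac12|z|_\infty(\theta+\theta')$, where all the entries of $\theta$ and $\theta'$ have modulus one. Move $t$ along $e_1$ by at most $1/\omega_1$ so that $e^{-2\pi i\omega_1t_1}$ becomes $\theta_1$. Then move it by at most $1/\omega_2$ to match $\theta_2$, and so on. The final point $t'$ satisfies $|t'-t|\le2/\omega_1$ and $|e^{-2\pi i\omega_lt_1'}-\theta_l|\le4\pi/b$ for all $l$. By (9), $[\theta\delta_t-\delta_{t'}]\le CL/b$. The same applies to $\theta'$.

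*Choice of the points.* Let $\|\lambda\|=1$ and $\rho=|\lambda|$, and let $p,q$ be positive integers. Choose $y$ uniformly in $[0,1)^d$. For $0\le l\le L$, the *cells of level $l$* are the half-open cubes of the grid $y+b^{-2l}Z^d$. A cell $Q$ is *light* if $\rho(Q)<1/p$. A light cell of level $l\ge1$ is *critical* if $l=1$ or if its parent is not light. The critical cells of all levels are pairwise disjoint.

We use systematic sampling (Madow, 1949). Enumerate the cells of level $L$ so that those inside any coarser cell are consecutive, and assign to them consecutive intervals of lengths $\rho(Q)$ filling $[0,1)$. Let $X$ be uniform in $[0,1)$ and independent of $y$. For $0\le i<p$, choose a point $t_i$ in the cell whose interval contains $(X+i)/p$. Given $y$, a cell $Q$ of any level is *missed*, that is, contains no $t_i$, with probability $(1-p\rho(Q))_+$.

Split the tuple of $\lambda$ as $r^1+r^2+r^3$. Here $r_l^1$ is the restriction of $\lambda_l$ to the critical cells of level $l$, $r_l^2$ is its restriction to the missed cells of level $l$ that are not critical, and $r_l^3$ is the rest.

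*The missed cells.* A cell that contributes to $r^2_l$ is light and not critical. Hence $l\ge2$ and its parent is light. We bound $\|g_l*r_l^2\|_2^2$ by the integral of $|\kappa(s_l(t-t'))|\le1$ with respect to $\rho\times\rho$, over pairs of points in such cells. There are three kinds of pairs.

1. Pairs in the same cell contribute, in expectation, at most $\sum_Q\rho(Q)^2(1-p\rho(Q))_+\le1/(4p)$.

2. Consider pairs in different cells with the same parent. For fixed $t$, the sets of such $t'$ are disjoint for different $l$, and all lie in the critical cell containing $t$. These pairs contribute at most $1/p$ to the *sum* over $l$.

3. Pairs with different parents contribute at most $p^{-1}\int\sum_Q\sup_{t'\in Q}|\kappa(s_l(t-t'))|\,d\rho(t)$, where $Q$ runs over the cells of level $l-1$ not containing $t$. These cells have side $b/s_l$. The average over $y$ is therefore $\beta(b)/p$, where
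$$\beta(b)=\int_{[0,1)^d}\ \sum_{z\in Z^d\setminus\{0\}}\ \sup_{x'\in z+[0,1)^d}|\kappa(b(x-x'))|\,dx .$$
Since $\kappa$ is a Schwartz function, $\beta(b)\to0$ as $b\to\infty$ by dominated convergence.

We can thus fix $y$ and $X$ so that $|||r^2|||^2\le\big(\frac14+\frac1L+\beta(b)\big)/p$.

*The critical cells.* As they are disjoint, $r^1=\int z(t)\delta_t\,d\rho(t)$, where $z(t)$ has at most one nonzero entry, of modulus one. Hence $|||z(t)\delta_t|||^2\le1/L$. Sampling gives a sum $Z^1$ of $q$ terms $z\delta_t$ with $\sum|z|_\infty\le1$ and $|||r^1-Z^1|||\le(Lq)^{-1/2}$.

*The remaining cells.* Each cell $Q$ that contributes to $r_l^3$ contains some $t_i$. Move the mass $\lambda_l(Q)$ to one such point. This gives a sum $Z^3$ of $p$ terms $z\delta_t$ with $\sum|z|_\infty\le L$. By (9), $[r^3-Z^3]\le CL/b$.

By (ii) there is a real $\mu^1$ with at most $2(p+q)$ atoms and $[Z^1+Z^3-\mu^1]\le CL^2/b$. We apply (i) to the tuple $(r^3-Z^3)+(Z^1+Z^3-\mu^1)$, using $q$ more atoms, and obtain

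$$\delta(G*\lambda,G_{2p+3q})\le\sqrt{\frac{1/4+1/L+\beta(b)}p}+\frac{L^{-1/2}+CL^2/b}{\sqrt q}.$$

This bound does not depend on $\lambda$. For $0<\alpha<\frac13$ take $q=\lceil\alpha n\rceil$ and $p=\lfloor(n-3q)/2\rfloor$. Then

$$\limsup_{n\to\infty}\sqrt{E_n(G)}\le\sqrt{\frac{1/2+2/L+2\beta(b)}{1-3\alpha}}+\frac{L^{-1/2}+CL^2/b}{\sqrt\alpha}.$$

It remains to choose $\alpha$ small, then $L$ large, and then $b$ large. $\square$

## 6 Conclusions

The constant in the theorem of Girosi and Anzellotti behaves as follows.

- The best constant tends to 1 as $n$ and $d$ grow, uniformly over all radial kernels. In the worst case, optimized centers and arbitrary coefficients gain only a vanishing fraction over random sampling.

- For the Gaussian and the Bessel-Macdonald kernels, and large $n$, the gain is positive but exponentially small in $d$. For functions of small bandwidth, the sampling bound $J_n(f)$ differs from the error of best approximation by an exponentially small fraction of $\|f\|_2$.

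- In every dimension, a kernel that is not required to be radial can save almost half of the terms.

We have not optimized the absolute constants, and the lower bounds of section 3 are informative only for large $d$. We do not know whether, for large $n$, the gap is exponentially small for every radial kernel. By theorem 5.1 and appendix A, the infimum of $\limsup_nE_n(G)$ over all kernels lies between $\frac14$ and $\frac12$. We do not know its value.

## A Distant Copies of a Function

Since coefficients are unbounded, it is not obvious that distant parts of a function must be approximated separately.

**Lemma A.1** *Let $\hat G$ have compact support, let $f=G*\lambda$ with $\|\lambda\|<\infty$, and put $f^y=\sum_{i=1}^Mf(\cdot-iye_1)$. Then*

$$\liminf_{y\to\infty}\delta(f^y,G_n)^2\ge\min_{n_1+\dots+n_M\le n}\ \sum_{i=1}^M\delta(f,G_{n_i})^2 .$$

**Proof:** Consider the sums $P(\xi)=\sum_{j=1}^nc_je^{-2\pi it_j\cdot\xi}$ with the $t_j$ in a fixed bounded set. We first show that those of bounded norm form a precompact subset of $L_2(\nu)$.

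In one variable, $P$ solves a monic linear differential equation of order $n$ whose constant coefficients lie in a compact set. A solution with nonzero initial data cannot vanish on an interval. By compactness, the initial data are bounded by a constant times the maximum of $|P|$ on a given interval. The same is then true of the values of $P$ on any complex disc.

Let $I$ be a cube containing the support of $\nu$. Applying the preceding bound to one variable at a time, we see that the sums with $\max_I|P|=1$ form a normal family on $\mathbb C^d$. Their limits are nonzero entire functions, which have nonzero norm in $L_2(\nu)$. Thus $\max_I|P|\le\text{const}\cdot\|P\|_{L_2(\nu)}$, and precompactness follows.

Now take a sequence $y\to\infty$ realizing the lower limit, and approximants whose errors are within $o(1)$ of the best. Consider their $n$ centers together with the $M$ points $iye_1$. Along a subsequence, each mutual distance stays bounded or tends to infinity. The points thus fall into clusters, each containing at most one of the $iye_1$. Choose a point $a_c$ in each cluster $c$, namely $iye_1$ when it is present. The Fourier transform of the error is

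$$\hat G(\xi)\sum_ce^{-2\pi ia_c\cdot\xi}R_c(\xi),$$

where $R_c$ is $\hat\lambda-P_c$ or $-P_c$, with $P_c$ as above.

With norms taken in $L_2(\nu)$, the functions $R_c/(1+\|R_c\|)$ stay in a precompact set. The Riemann-Lebesgue lemma is uniform on precompact subsets of $L_1$, so each cross term is $o(1)(1+\|R_c\|)(1+\|R_{c'}\|)$. The squared error is therefore at least $(1-o(1))\sum_c\|R_c\|^2-o(1)$. Finally, if the cluster $c$ contains $iye_1$ and $n_i$ centers, then $\|R_c\|\ge\delta(f,G_{n_i})$. $\square$

If $f=G$ and $M=2n$, at least $n$ of the $n_i$ vanish. Dividing by $M^2$ gives $E_n(G)\ge\frac14$. The truncation used in theorem 3.1 extends this to every $G$.

## B Exponential Sums on Spheres

We use the Turán-Nazarov inequality (Nazarov, 1994). Let $p(x)=\sum_{j=1}^\ell c_je^{i\omega_jx}$ with real $\omega_j$, let $I$ be an interval, and let $A\subset I$ have positive measure. Then

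$$\sup_I|p|\le\big(C|I|/|A|\big)^{\ell-1}\sup_A|p| ,$$

with $C$ absolute. It is classical that projections of a sphere onto few coordinates are nearly Gaussian (Diaconis and Freedman, 1987). The inequality lets us use this fact with no bound on the coefficients.

**Lemma B.1** *Let $F$ be continuous with $|F|\le1$, and let $P$ be the Fourier transform of a measure with at most $\ell$ atoms. Suppose that both depend only on the projection onto a subspace $E\subset R^d$ of dimension $\ell$, and that $\ell^2\le cd$. If $\sigma_s$ is the uniform probability measure on the sphere of radius $s\sqrt{d/2\pi}$, then*

$$\int|F-P|^2\gamma_s\le\Big(1+\frac{C\ell^2}d+Ce^{-\ell}\Big)\int|F-P|^2d\sigma_s+6e^{-\ell}.$$

*The constants $c,C>0$ are absolute.*

**Proof:** After a dilation the sphere has radius $\sqrt d$, and $\gamma_s$ projects to the standard Gaussian measure $\gamma$ on $E$. For a unit vector $\theta\in E$ let $p(x)=P(x\theta)$. On at least half of $[\sqrt\ell,2\sqrt\ell]$, the function $|p|^2$ is at most twice its mean over that interval. For $x\ge2\sqrt\ell$, the Turán-Nazarov inequality on $[0,x]$ therefore gives

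$$|p(x)|^2x^{\ell-1}e^{-x^2/2}\le\Big(\frac{Cx}{\sqrt\ell}\Big)^{3\ell}\frac{e^{-x^2/2}}{\sqrt\ell}\int_{\sqrt\ell}^{2\sqrt\ell}|p(y)|^2y^{\ell-1}e^{-y^2/2}dy .$$

Choose an absolute constant $\Lambda\ge2$ such that $\int_\Lambda^\infty(Cv)^{3\ell}e^{-\ell v^2/2}dv\le e^{-\ell}$ for all $\ell\ge1$. Let $\Omega$ be the ball of radius $\Lambda\sqrt\ell$ in $E$. Integrating in $x$ and $\theta$, we get

$$\int_{E\setminus\Omega}|P|^2d\gamma\le e^{-\ell}\int_\Omega|P|^2d\gamma .$$

The same holds for the constant function 1. Since $|F|\le1$, it follows that

$$\int_{E\setminus\Omega}|F-P|^2d\gamma\le6e^{-\ell}+4e^{-\ell}\int_\Omega|F-P|^2d\gamma. \tag{10}$$

On $\Omega$, the projection of the sphere onto $E$ has density with respect to $\gamma$ equal to

$$\frac{\Gamma(d/2)}{(d/2)^{\ell/2}\,\Gamma((d-\ell)/2)}\Big(1-\frac{|x|^2}d\Big)^{(d-\ell-2)/2}e^{|x|^2/2}.$$

The first factor is at least $(1-(\ell+2)/d)^{\ell/2}$. For $c$ small we have $|x|^2\le d/2$ on $\Omega$, so the product of the other two factors is at least $e^{-|x|^4/2d}$. The density is thus at least $e^{-C\ell^2/d}$ on $\Omega$. Together with (10) this proves the lemma. $\square$
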